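# SGD Noise Reveals the Training Inputs of Smooth Deep Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Weight decay generally prevents mini-batch stochastic gradient descent (SGD) from converging. We prove that the remaining noise can be decoded into training inputs in polynomial time. We consider fully-connected networks of fixed depth and any width, with an analytic activation that vanishes at zero (e.g., tanh or GELU) and the logistic loss. The training set has polynomially many inputs, which are arbitrary up to a small random perturbation. An observer sees polynomially many consecutive iterates at inverse-polynomial precision, starting arbitrarily late.

If the weights stay bounded and the first layer does not decay to zero, the observer recovers all but $O(P)$ of the inputs, where $P$ is the number of weights, and at least a constant fraction of them. For logistic regression and two-layer tanh networks, every input is recovered. The batch may exceed both the width and the input dimension $d$, and the learning rate need not be small. In contrast, the late iterates of a converged run determine only $\tilde O(P/d)$ inputs. The degree of the polynomial depends on the depth and on the two norm bounds, and is very large. A second result covers ReLU networks whose per-example gradients vary slowly.

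## 1 Introduction

A network trained by SGD with weight decay keeps moving long after its loss has settled. Galanti and Poggio [2022] traced this to one fact: the gradient of a single example with respect to a weight matrix has rank at most one. Outside degenerate cases, these matrices cannot all cancel the same weight decay term, so a nonzero network is never a fixed point of SGD.

This explains why the noise exists. In this paper we ask what it contains. One might expect the answer to be a few summary statistics. A large batch averages many examples, its gradient is nearly Gaussian, and a small network cannot store its training set.

We show that, for smooth networks with bounded weights and slightly perturbed data, the noise contains the training inputs themselves. For instance, regularized logistic regression on $d^{10}$ such points in $\mathbb R^d$ produces a model with $d+1$ weights. From the fluctuations of these weights, a passive observer can compute all $d^{10}$ points in polynomial time.

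The proof uses both ingredients of the non-convergence argument. Weight decay keeps the per-example gradients away from zero. The rank-one structure keeps the input in a fixed factor of each gradient, however the weights move.

### 1.1 Related Work

Most of the theory of SGD noise concerns where it takes the weights. It can drive them along a manifold of minimizers [Li et al., 2021], towards simpler subnetworks [Chen et al., 2023], or towards low rank [Galanti et al., 2022, Wang and Jacot, 2023]. We study the inverse problem of recovering the data from the noise.

One line of work reconstructs data from a trained model, usually through its stationarity conditions [Haim et al., 2022, Loo et al., 2024, Shen et al., 2026]. The role of weight decay in this setting is studied in arXiv:2612.09583. At polynomial precision, a single model can yield only $\tilde O(P/d)$ perturbed inputs (Prop. 3). Our result recovers a number of inputs that may be any fixed power of $d$.

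A second line inverts a batch gradient [Zhu et al., 2019]. Wang et al. [2023] give a provable tensor method for a small batch and a wide network at random weights. Dimitrov et al. [2024] use the low rank of the gradient, for batches smaller than the width and the input dimension. Fowl et al. [2022] handle large batches by modifying the model. Kariyappa et al. [2023] apply independent component analysis empirically. Michel et al. [2026] use a sequence of iterates to test a given candidate for membership. To our knowledge, no earlier result gives polynomial-time reconstruction by a passive observer when the batch exceeds both the width and the input dimension.

Several of our tools are borrowed. Recovering many vectors from higher moments in a smoothed model follows Anderson et al. [2014] and Bhaskara et al. [2014]. Recovering power sums from subset sums goes back to Selfridge and Straus [1958]. Our decoder uses localizing matrices [Lasserre, 2011]. Our kernel adapts those of Shalev-Shwartz et al. [2011] and Zhang et al. [2016], with the roles of weights and inputs exchanged. We combine it with analytic continuation through a conformal map [Barvinok, 2016] and online least squares [Cesa-Bianchi et al., 1996].

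Moment methods normally require repeated samples from one distribution. SGD provides one sample from each of a sequence of distributions, and each distribution depends on the earlier samples. Our main technical step overcomes this without a small learning rate, mixing or convergence.

### 1.2 Contributions

We consider networks of fixed depth whose weights stay bounded during the observed window.

- In Props. 1–2, we show that weight decay keeps the per-example gradients of a smooth network from vanishing, unless the first layer vanishes.
- In Thm. 1, we recover every input of a smooth network that has a non-negligible gradient and can be isolated from the others by a low-degree polynomial.
- In Thm. 2, we deduce that, for perturbed data and a non-vanishing first layer, all but $O(P)$ inputs are recovered.
- In Thm. 3, we treat non-smooth networks and spaced checkpoints, assuming slowly varying gradients.
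- In Prop. 3, we show that a converged run reveals far fewer perturbed inputs.

## 2 Problem Setup

The training set is $\{(x_i,y_i)\}_{i=1}^m$, with $x_i\in\mathbb R^d$, $\|x_i\|\le1$ and $y_i\in\{\pm1\}$. We write $\bar x=(1,x)$. The norm $\|\cdot\|$ is Euclidean on vectors, matrices, tensors and tuples of matrices, and $\|\cdot\|_*$ is the nuclear norm. The objective is

$$L^\lambda(W)=\frac1m\sum_{i=1}^m\ell(f_W(x_i),y_i)+\lambda\|W\|^2,\qquad \ell(f,y)=\log(1+e^{-yf}).$$

### 2.1 Architectures and Training

**Networks.** The network computes $z^1=W^1\bar x$, $z^{l+1}=W^{l+1}\sigma(z^l)$ and $f_W(x)=z^L\in\mathbb R$. The widths are arbitrary, and $P$ is the total number of weights. The case $L=1$ is logistic regression. Except in Thm. 3, $\sigma$ is real-analytic on $\mathbb R$ and $\sigma(0)=0$.

Let $\delta(W;x)=\partial f_W(x)/\partial z^1$ and $u(W;x,y)=\ell'(f_W(x),y)\,\delta(W;x)$. With $u_i(W)=u(W;x_i,y_i)$, the rank-one identity reads

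$$\nabla_{W^1}\ell(f_W(x_i),y_i)=u_i(W)\,\bar x_i^\top. \tag{1}$$

**Optimization.** Let $0<2\eta\lambda\le1$ and $q=1-2\eta\lambda$. SGD draws independent batches $S_t$ of size $B$ and sets

$$W_{t+1}=qW_t-\frac\eta B\sum_{i\in S_t}\nabla_W\ell(f_{W_t}(x_i),y_i).$$

Throughout, $r\ge1$ is a fixed integer and $k=2r+2$. We allow two sampling schemes.

- The batch consists of $B$ independent uniform indices. Here $B$ is unrestricted.
- The batch is a uniform subset of size $B$. Here we require $m\ge k$, and that $B$ is not a root of any of the polynomials $\alpha_1,\dots,\alpha_k$ in Eq. 5. This excludes at most $k^2$ values. They include $B=m$, and all of them exceed $c_rm$ for a constant $c_r>0$.

**Observation.** Time $0$ is the start of the observed window. Thus $W_0$ may be the result of any amount of earlier training. The observer knows the architecture, the sampling scheme, and $m,B,\eta,\lambda$. It sees $W_0,\dots,W_T$ *at precision* $\epsilon$. That is, it receives rounded iterates $\tilde W_t$, determined by the run up to time $t$, with $\|\tilde W_t-W_t\|\le\min(1,\eta)\,\epsilon$.

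We measure complexity by an integer $N\ge\max\{4,m,P,B\}$, which can be increased to ask for more accuracy. Running times count real arithmetic operations and evaluations of elementary functions.

A *valid list* consists of at most $4m$ points, each within $1/N$ of a training input. It *recovers* $x_i$ if one of its points is within $1/N$ of $x_i$.

**Data.** The input $x_i$ is *$(r,\Lambda)$-isolated* if there is a tensor $p$ with $\|p\|\le\Lambda$ such that $\langle p,\bar x_j^{\otimes r}\rangle$ equals $1$ for $j=i$ and $0$ for all $j\ne i$.

The inputs are *$\rho$-smoothed* if they are independent and each $x_i$ is uniform on a cube $c_i+[-\rho,\rho]^d$ inside the unit ball. The centers $c_i$ are arbitrary and unknown to the observer. The labels may depend on the inputs in any way.

## 3 Theoretical Results

Sec. 3.1 shows that the training examples keep contributing to the noise. Sec. 3.2 decodes their contributions, and Sec. 3.3 compares this with a converged run. The proofs are in Appendices A–D.

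### 3.1 Weight Decay and Exposure

An example whose gradient vanishes throughout the window cannot be read from it. We therefore define the *exposure* of example $i$ as

$$e_i=\frac1T\sum_{t<T}\|u_i(W_t)\|.$$

Weight decay removes a fixed fraction of the first layer at every step. Only the rank-one terms in Eq. 1 can restore it.

**Proposition 1.** *For every $R\ge1$ there is $U=U(\sigma,L,R)$ such that the following holds with probability at least $1-N^{-2}$. If $\|W_t\|\le R$ for all $t\le T$, then $e_i\le U$ for all $i$, and*

$$\frac1m\sum_{i=1}^m e_i\ \ge\ \frac{\sqrt2\,\lambda}{T}\sum_{t<T}\|W^1_t\|_*-\frac{R\sqrt N}{\eta T}-\frac{UN}{\sqrt T}.$$

This bounds the average exposure. For smoothed data, the next proposition limits the number of examples that can fall far below the average.

**Proposition 2.** *Fix $R\ge1$ and $\kappa>0$. There is $C=C(\sigma,L,R,r,\kappa)$ with the following property. Let the inputs be $\rho$-smoothed, with $\rho\ge1/N$ and $m\le\binom{d+r}r$. Then, with probability at least $1-2N^{-2}$:*

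1. *Every input is $(r,N^C)$-isolated.*
2. *For every $W$ with $\|W\|\le R$ and $\max_{\|x\|\le1}\|\delta(W;x)\|\ge\kappa/2$, all but at most $CP$ examples satisfy $\|u_i(W)\|\ge N^{-C}$.*

### 3.2 Reconstruction from the Noise

Two consecutive iterates determine the matrix

$$G_t=\frac B\eta\left(qW^1_t-W^1_{t+1}\right)=\sum_{i\in S_t}u_i(W_t)\,\bar x_i^\top. \tag{2}$$

Given the past, row $j$ of $G_t$ is the sum of a random batch of the vectors $u_{ij}(W_t)\bar x_i$. The first $k$ moments of this sum determine the $k$-th moment of a single term. Summing that moment over the rows and averaging over time gives

$$M=\sum_{i=1}^m w_i\,\bar x_i^{\otimes k},\qquad w_i=\frac1{mT}\sum_{t<T}\sum_j u_{ij}(W_t)^k. \tag{3}$$

The motion of the weights affects only the scalars $w_i$, and these are non-negative because $k$ is even. We recover the inputs from $M$ by eigenvalue tests.

The difficulty is to estimate the conditional moments, since we see only one batch at each $W_t$. We learn them as functions of $W$. To do so, we show that the gradient at $W$ is close to a linear combination of gradients at shrunken copies of $W$. The shrunken networks have an exact kernel representation whose norm does not depend on the widths.

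**Theorem 1.** *Fix $R\ge1$. There are $C=C(\sigma,L,R,r)$ and a randomized algorithm with the following property, for every training set and every $W_0$. The algorithm sees $W_0,\dots,W_T$ at precision $N^{-C}$, where $T\ge N^C$, and runs in time $O(T^3)$. With probability at least $1-1/N$, if $\|W_t\|\le R$ for all $t\le T$, then it outputs a valid list that recovers every $(r,N)$-isolated input with $e_i\ge1/N$.*

For smoothed data, Sec. 3.1 supplies both conditions on the examples.

**Theorem 2.** *Fix $R\ge1$ and $\kappa>0$. There are $C=C(\sigma,L,R,r,\kappa)$ and a randomized algorithm with the following property. Let the inputs be $\rho$-smoothed, with $m\le\binom{d+r}r$, and let $N\ge\max\{4/\rho,1/\eta\}$. The algorithm sees $W_0,\dots,W_T$ at precision $N^{-C}$, where $T\ge N^C$, and runs in time $O(T^3)$. With probability at least $1-1/N$, if*

$$\max_{t\le T}\|W_t\|\le R\qquad\text{and}\qquad\frac\lambda T\sum_{t<T}\|W^1_t\|_*\ge\kappa, \tag{4}$$

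*then it outputs a valid list that recovers at least $\max\{m-CP,\ m/C\}$ inputs.*

*If $L=1$, or if $L=2$ and $\sigma'$ has no real zero, the list recovers all $m$ inputs. For $L=1$, the second condition in Eq. 4 can be dropped.*

Galanti and Poggio [2022] show that either the network is zero or SGD keeps moving. For smooth networks with bounded weights and smoothed data, Thm. 2 says that either the first layer is small or the motion discloses the training inputs.

**Reconstruction and batch size.** When $B$ exceeds the width and $d$, the matrix $G_t$ need not have low rank. Still, the batch size enters the cost only through $N$. Averaging over larger batches therefore delays reconstruction by at most a polynomial factor.

The proof of Thm. 1 uses the update rule only to compute $G_t$. It applies to any fixed set of $T$ steps that have fresh batches and are observed before and after, with exposure averaged over those steps. In particular, Thm. 1 covers random reshuffling, through the first step of each epoch.

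**Reconstruction and weight decay.** Weight decay also provides the bound $R$. If the objective stays below a constant $L_0$, then $R^2=\max\{1,L_0/\lambda\}$ works at every width. For logistic regression, the ball of radius $1/(\sqrt2\lambda)$ is invariant under every step. Hence, for fixed $\lambda$ and an initialization in this ball, Thm. 2 recovers all the inputs with no assumption on the trajectory.

**Reconstruction and learning rate.** Thms. 1–2 allow large steps, at the price of an exponent that grows rapidly with $R$ and $L$. When the gradients move slowly, the exponent depends only on $r$ and smoothness is not needed. Let

$$V=\frac1T\sum_{t<T}\max_i\|u_i(W_{t+1})-u_i(W_t)\|.$$

**Theorem 3.** *Consider any model whose first-layer gradients have the form of Eq. 1, with $u_i(W)$ independent of the batch. There are $C=C(r)$ and a randomized algorithm that sees only $W^1_0,\dots,W^1_T$ at precision $N^{-C}$, where $T\ge N^C$, and runs in time $O(T^3)$. With probability at least $1-1/N$, if $\max_{i,t}\|u_i(W_t)\|\le N$ and $V\le N^{-C}$, then it outputs a valid list that recovers every $(r,N)$-isolated input with $e_i\ge1/N$.*

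*If indices are sampled independently and $\eta\lambda\le N^{-C}$, it suffices to see every $K$-th iterate, for any $K\le N$ that divides $T$.*

For a ReLU network, $u_i$ is given by a smooth formula once the activation pattern is fixed. On $\|W\|\le R$ this gives $V\le C_{L,R}\,(\eta(1+\lambda)+\varphi)$, where $\varphi$ is the fraction of steps that change the activation pattern on the training set. Smallness of $\varphi$ is a real restriction, since a minimizer may lie on a kink.

### 3.3 Reconstruction Without Noise

The following counting argument shows that this information cannot come from the trained model alone.

**Proposition 3.** *Let the inputs be $\rho$-smoothed, with $4m^2\le2^d$. Consider any procedure that knows the centers, depends on the training set only through $b$ bits, and outputs at most $4m$ points. With probability at least $1-2^{-d}$, at most $\lceil b/d\rceil$ inputs are within $\rho/4$ of an output point.*

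Suppose that a run has converged to within the observation precision. This can happen with full batches, or without weight decay once the data are fitted. All the iterates in the window can then be rounded to one point. In the setting of Thm. 2, that point takes $O(P\log N)$ bits. However long the window is, only $O(P\log N/d)$ inputs can be recovered.

For a two-layer tanh network of width $n$, the comparison is between $O(n\log N)$ inputs without noise and all $m$ inputs with it.

## 4 Conclusions

We studied the information in the noise that weight decay sustains. For smooth networks with bounded weights, a non-vanishing first layer and smoothed data, we found that:

- the noise encodes all but $O(P)$ of the training inputs;
- a passive observer can decode it in polynomial time, even with large batches and large steps;
- when $m\gg P$, almost none of these inputs can be obtained from a single snapshot.

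The exponents are far too large for a practical attack, and we do not recover the labels. Our results do not cover batch normalization, ReLU networks whose activation patterns change often, or spaced checkpoints at a large learning rate. These cases remain open, as does the smallest window that suffices.

## A Analyzing the Exposure

Implicit constants depend only on $\sigma,L,R,r$ and, where it appears, $\kappa$. In Appendix B and in the proof of Thm. 3, they depend only on $r$. Since $N\ge4$, constant factors can be absorbed into $N^{O(1)}$.

**Lemma 1.** *There are $U\ge1$ and $\vartheta>0$, depending only on $\sigma,L,R$, such that $f$, $\delta$ and $u$ extend holomorphically to the complex points $(W,x)$ within distance $\vartheta$ of the real set $\{\|W\|\le R,\ \|x\|\le3\}$, with norm at most $U$. In particular, they are $O(1)$-Lipschitz on that real set.*

*Proof.* The function $\sigma$ vanishes at $0$ and is Lipschitz on bounded intervals. By induction over the layers, $\|z^l\|\le C_0$ on the real set, with $C_0$ independent of the widths.

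The functions $\sigma$, $\sigma'$ and $\ell'(\cdot,\pm1)$ extend to a convex complex neighborhood of $[-C_0,C_0]$, on which they are bounded and Lipschitz. By a second induction, a complex perturbation of size $\vartheta$ moves each $z^l$ by $O(\vartheta)$ in norm. For small $\vartheta$, every coordinate therefore stays in this neighborhood.

Finally, $\delta$ is a product of transposed weight matrices and of the matrices $\mathrm{diag}(\sigma'(z^l))$, all of bounded operator norm. The Lipschitz bound follows from Cauchy's estimate. □

*Proof of Proposition 1.* Lem. 1 gives $e_i\le U$. Let $b_t=\frac1B\sum_{i\in S_t}\|u_i(W_t)\|$. By Eq. 1,

$$\|W^1_{t+1}\|_*\le q\|W^1_t\|_*+\sqrt2\,\eta\, b_t .$$

We sum over $t$ and use $\|W_0^1\|_*\le R\sqrt N$ to get

$$2\eta\lambda\sum_{t<T}\|W^1_t\|_*\le R\sqrt N+\sqrt2\,\eta\sum_{t<T}b_t.$$

The variables $\mathbb 1\{\|W_t\|\le R\}\,(b_t-\frac1m\sum_i\|u_i(W_t)\|)$ are martingale differences bounded by $U$. By Chebyshev's inequality, their average is at most $UN/\sqrt T$ with probability at least $1-N^{-2}$. Combining the two bounds proves the claim. □

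**Lemma 2.** *Suppose that $\|W\|\le R$ and $\|\delta(W;x_0)\|\ge\kappa/2$ for some $\|x_0\|\le1$. Let $x$ be uniform on a cube of half-width $\rho\ge1/N$ inside the unit ball. Then $\Pr(\|\delta(W;x)\|\le\gamma)\le N^{O(1)}\gamma^{c}$ for all $\gamma>0$, where $c>0$ is a constant.*

*Proof.* Let $e$ be the unit vector along $\delta(W;x_0)$. For a unit vector $v$, put $F(s)=\langle e,\delta(W;x_0+sv)\rangle$. This function is holomorphic and bounded by $U$ on the $\vartheta$-neighborhood of $[0,2]$, and $|F(0)|\ge\kappa/2$.

By Montel's theorem, the functions with these properties form a compact family. Given one member, choose a contour around $[0,2]$ on which it has no zero. All nearby members have the same number of zeros inside the contour. After these zeros are divided out, the quotients are uniformly bounded below on the contour, and hence inside it. By compactness, every member is a monic polynomial of degree $O(1)$ times a function of modulus at least a constant $c_0>0$ on $[0,2]$. It follows that

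$$|\{s\in[0,2]:|F(s)|\le\gamma\}|=O(\gamma^{2c})$$

for a constant $c>0$.

Now write $x=x_0+sv$ in polar coordinates. Given $v$, the radius $s$ ranges over an interval $J\subset[0,2]$, with density proportional to $s^{d-1}$. This density is at most $d/|J|$. If $|J|<\gamma^c$, then $x$ is within $\gamma^c$ of the boundary of the cube, which has probability at most $d\gamma^c/\rho$. Otherwise, the conditional probability of $|F(s)|\le\gamma$ is $O(d\gamma^c)$. □

*Proof of Proposition 2.* (1) Fix $i$ and condition on the other inputs. The polynomials of degree at most $r$ form a space of dimension $\binom{d+r}r>m-1$. Hence some nonzero $p$ in this space vanishes at all the other inputs. Normalize it so that $\mathbb E\,p(x_i)^2=1$.

In the orthonormal Legendre basis of the cube, $p$ has at most $(d+1)^r$ coefficients, each of modulus at most $1$. Since $\rho\ge1/N$, its monomial coefficients have $\ell_1$-norm $N^{O(1)}$.

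We use the inequality of Carbery and Wright [2001]: under a log-concave probability measure, a polynomial of degree at most $r$ with $\mathbb Ep^2=1$ satisfies $\Pr(|p|\le t)\le C_1rt^{1/r}$, with $C_1$ absolute. Thus $|p(x_i)|\ge N^{-O(1)}$ with probability at least $1-N^{-3}$. Each monomial of degree at most $r$ is an entry of $\bar x^{\otimes r}$, so $p/p(x_i)$ gives the required tensor. A union bound over $i$ finishes this part.

(2) The set $\mathcal A$ of weights in the statement does not depend on the data. Let $\gamma=N^{-C_2}$, for a large constant $C_2$. By Lem. 1, $\mathcal A$ contains a net of at most $\gamma^{-2P}$ points such that replacing any $W\in\mathcal A$ by its nearest net point changes every $\delta(W;x_i)$ by at most $\gamma$.

Fix a net point. The events $\|\delta(W;x_i)\|\le2\gamma$ are independent. By Lem. 2 and the choice of $C_2$, each has probability at most $\gamma^{c/2}/m$. At least $m_0$ of them occur with probability at most $\gamma^{cm_0/2}$. For $m_0=\lceil6P/c\rceil$, a union bound over the net gives failure probability at most $\gamma^P\le N^{-2}$.

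Outside this event, every $W\in\mathcal A$ has $\|\delta(W;x_i)\|>\gamma$ for all but $m_0$ examples. It remains to note that $|\ell'|\ge1/(1+e^U)$. □

## B Analyzing the Moments

We identify symmetric tensors with homogeneous polynomials. Their product is then the symmetrized tensor product, for which $\|\cdot\|$ is submultiplicative. We write $(a)_b=a(a-1)\cdots(a-b+1)$.

**Lemma 3.** *Let $B\le N^2$ and $v_1,\dots,v_m\in\mathbb R^{d+1}$. For a random batch $S$, define*

$$\mu_s=\frac1m\sum_iv_i^{\otimes s},\qquad\nu_s=\mathbb E\Big(\sum_{i\in S}v_i\Big)^{\otimes s}.$$

*There is an explicit polynomial map $\Psi$, independent of the $v_i$, with $\mu_k=\Psi(\nu_1,\dots,\nu_k)$. For $A\ge1$, it is $(NA)^{O(1)}$-Lipschitz on tuples of symmetric tensors of norm at most $A$.*

*Proof.* Expand the power, and group the terms by the partition $\pi$ of $\{1,\dots,s\}$ that records which factors come from the same draw. With independent indices,

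$$\nu_s=\sum_\pi(B)_{|\pi|}\prod_{E\in\pi}\mu_{|E|},$$

so $\mu_s$ has coefficient $\alpha_s=B$. With a uniform subset,

$$\nu_s=\sum_\pi\frac{(B)_{|\pi|}}{(m)_{|\pi|}}\ \sum_{(i_E)\text{ distinct}}\ \prod_{E\in\pi}v_{i_E}^{\otimes|E|}.$$

By Möbius inversion on the partition lattice, the inner sum is an integer combination of products of the power sums $m\mu_a$. In this combination, $m\mu_s$ has coefficient $(-1)^{|\pi|-1}(|\pi|-1)!$. The coefficient of $\mu_s$ in $\nu_s$ is therefore

$$\alpha_s=m\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\,\frac{(B)_{|\pi|}}{(m)_{|\pi|}}. \tag{5}$$

This is a polynomial of degree $s$ in $B$. Moreover, $\alpha_s=B(1+O(B/m))$ and $\alpha_2=B(m-B)/(m-1)$. These facts justify the description of the excluded batch sizes in Sec. 2.1. Since $(m)_s\alpha_s$ is an integer, every allowed $B$ has $|\alpha_s|\ge m^{-s}$.

In both schemes, $\nu_s-\alpha_s\mu_s$ is a polynomial in $\mu_1,\dots,\mu_{s-1}$ of bounded degree, with coefficients of size $N^{O(1)}$. Solving for $\mu_1,\dots,\mu_k$ in turn gives $\Psi$, again of bounded degree and with coefficients of size $N^{O(1)}$. Submultiplicativity gives the Lipschitz bound. □

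The next lemma needs no gap between the large and the small $w_i$. This matters because exposures can take values at every scale.

**Lemma 4.** *Let $M=\sum_iw_i\bar x_i^{\otimes k}$ with $w_i\ge0$. Suppose that we are given a symmetric $\hat M$ with $\|\hat M-M\|\le N^{-2k-20}$. In time $N^{O(1)}$, and with probability at least $1-1/(2N)$, we can compute a valid list that recovers every $(r,N)$-isolated input with $w_i\ge N^{-2k}$.*

*Proof.* Let $\beta=N^{-4}$, $h=N^{-8}$ and $\tau=N^{-2k-2}h^2$. Draw a uniform unit vector $a\in\mathbb R^d$. For each unit vector $e$, we have $\Pr(|\langle a,e\rangle|<\beta)\le\beta\sqrt d$. Hence, with probability at least $1-1/(2N)$,

$$|\langle a,x_i-x_{i'}\rangle|\ge\beta\|x_i-x_{i'}\|\quad\text{for all }i,i'. \tag{6}$$

For $s,v\in h\mathbb Z\cap[-1,1]$ and a coordinate $j\le d$, consider

$$\psi(x)=4h^2-(\langle a,x\rangle-s)^2-(x^{(j)}-v)^2.$$

We can write $\psi(x)=\langle Q,\bar x^{\otimes2}\rangle$ with $\|Q\|\le5$. Contracting two indices of $M$ with $Q$ gives the symmetric matrix

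$$M[Q]=\sum_iw_i\,\psi(x_i)\,\bar x_i^{\otimes r}(\bar x_i^{\otimes r})^\top,$$

and $\|\hat M[Q]-M[Q]\|\le5N^{-2k-20}<\tau$. We *accept* $(s,j,v)$ if $\hat M[Q]$ has an eigenvalue greater than $\tau$. This is a test of positive semidefiniteness, and takes time $N^{O(1)}$. It has two properties.

- If $(s,j,v)$ is accepted, then $M[Q]$ has a positive eigenvalue, so $\psi(x_i)>0$ for some $i$. This input satisfies $|\langle a,x_i\rangle-s|<2h$ and $|x_i^{(j)}-v|<2h$.
- Suppose that $x_i$ is isolated by $p$, with $\|p\|\le N$ and $w_i\ge N^{-2k}$. If $s$ and $v$ are within $h$ of $\langle a,x_i\rangle$ and $x_i^{(j)}$, then $p^\top M[Q]p=w_i\psi(x_i)\ge2h^2w_i\ge2\tau\|p\|^2$. So $(s,j,v)$ is accepted.

For each $s$ such that every $j$ has an accepted triple $(s,j,v_j)$, we output one such vector $(v_1,\dots,v_d)$.

Consider an output and its value $s$. By the first property, some input $x_i$ has $|\langle a,x_i\rangle-s|<2h$. Take any such input. For each $j$, the first property also gives an input $x_{i'}$ whose projection is within $4h$ of that of $x_i$, and whose $j$-th coordinate is within $2h$ of $v_j$. By Eq. 6, $|v_j-x_i^{(j)}|\le6h/\beta$. The output is therefore within $6\sqrt d\,h/\beta\le1/N$ of $x_i$.

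Each input accounts for at most four values of $s$, so the list is valid. By the second property, each required input gives rise to an output, and that output recovers it. □

## C Learning the Conditional Moments

**Lemma 5.** *For every $\epsilon\in(0,1/2)$ there are maps $\theta(x,y)$ and $\phi_j(W)$ into a Hilbert space such that, for all $\|W\|\le R$, $\|x\|\le1$, $y\in\{\pm1\}$ and first-layer neurons $j$,*

$$|u_j(W;x,y)-\langle\theta(x,y),\phi_j(W)\rangle|\le\epsilon,\qquad\|\theta(x,y)\|\le1,\qquad\|\phi_j(W)\|\le\epsilon^{-O(1)}.$$

*The inner products $\langle\phi_j(W),\phi_j(W')\rangle$ can be computed in time $N^{O(1)}\log^2(1/\epsilon)$. The exponents do not depend on the widths or on $d$.*

*Proof.* **Step 1: an exact representation for small weights.** A *factorization* of a vector-valued function $F(W;x,y)$ is a representation $F_v=\langle\theta(x,y),\phi_v(W)\rangle$, where $\|\theta\|\le1$ and $\theta$ is the same for all coordinates $v$. Its *size* is $(\sum_v\|\phi_v(W)\|^2)^{1/2}$. Its Gram matrix at $(W,W')$ is $\Gamma_{vv'}=\langle\phi_v(W),\phi_{v'}(W')\rangle$.

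The vector $z^1$ has a factorization with $\theta=\bar x/2$ and $\phi_v$ equal to twice row $v$ of $W^1$. Its size is $2\|W^1\|$, and $\Gamma=4W^1W'^{1\top}$. Three operations preserve factorizations.

*(a) Multiplication by a matrix $A(W)$.* Replace $\phi_v$ by $\sum_{v'}A_{vv'}\phi_{v'}$. The size grows by a factor of at most $\|A\|$, and $\Gamma$ becomes $A(W)\Gamma A(W')^\top$.

*(b) Entrywise product.* Use $\theta\otimes\theta'$ and $\phi_v\otimes\phi'_v$. The size is at most the size of the first factor times $\max_v\|\phi'_v\|$. The Gram matrices multiply entrywise.

*(c) Entrywise application of $g$*, where $g(t)=\sum_pg_pt^p$ is one of $\sigma$, $\sigma'$ and $\ell'(\cdot,y)$. Choose $b,c\ge1$ such that all these series represent their functions on $|t|\le1/b$ and satisfy $\sum_pg_p^2b^{-2p}\le c^2$. If every $\|\phi_v\|\le1/(2b)$, use the direct sums

$$\theta^{\rm new}=c^{-1}\bigoplus_{p\ge0}g_pb^{-p}\theta^{\otimes p},\qquad\phi_v^{\rm new}=c\bigoplus_{p\ge0}(b\phi_v)^{\otimes p}.$$

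Their inner product is $g(F_v)$. We have $\|\theta^{\rm new}\|\le1$ and $\|\phi^{\rm new}_v\|\le2c$, and the label enters only $\theta^{\rm new}$. The new Gram matrix has entries $c^2/(1-b^2\Gamma_{vv'})$. For $g=\sigma$ we omit the term $p=0$, since $\sigma(0)=0$. This subtracts $c^2$ from the Gram entries and gives $\|\phi_v^{\rm new}\|\le2bc\|\phi_v\|$.

Let $\|W\|\le R_0:=1/(4bc)$. In the forward pass, each layer multiplies the size by at most $2bcR_0\le1$. Every $z^l$ therefore has size at most $2R_0\le1/(2b)$, so (c) always applies.

The backward pass starts from $\ell'(z^L,y)$, which has size at most $2c$. It repeatedly multiplies by $W^{l+1\top}$ and then entrywise by $\sigma'(z^l)$. Each round multiplies the size by at most $2cR_0\le1$. We obtain

$$u_j(W;x,y)=\langle\theta(x,y),\phi^0_j(W)\rangle,\qquad\|\phi_j^0(W)\|\le2c\qquad(\|W\|\le R_0), \tag{7}$$

with a Gram matrix that is computed by $O(L)$ matrix operations.

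**Step 2: extrapolation.** Let $\zeta=\vartheta/(2R)$. On the unit disc, define

$$\omega(z)=\zeta\,\mathrm{artanh}\big(z\tanh(1+1/\zeta)\big).$$

Then $|\mathrm{Re}\,\omega|\le1+\zeta$ and $|\mathrm{Im}\,\omega|<\zeta$, so $\omega(z)$ is within $\vartheta/R$ of $[-1,1]$. Also, $\omega$ is real on the real axis, $\omega(0)=0$, and $\omega(z_*)=1$ at $z_*=\tanh(1/\zeta)/\tanh(1+1/\zeta)<1$.

By Lem. 1, for $\|W\|\le R$ the function $F(z)=u_j(\omega(z)W;x,y)$ is holomorphic and bounded by $U$ on the disc. Fix $0<\tau_0<(1-z_*)/2$ such that $|\omega|\le R_0/R$ on $[-\tau_0,\tau_0]$. Let $z_0,\dots,z_D$ divide this interval into $D$ equal parts. Let $a_0,\dots,a_D$ be the values at $z_*$ of the corresponding Lagrange basis polynomials. Hermite's remainder formula, on circles that tend to the unit circle, gives

$$\Big|F(z_*)-\sum_{p=0}^Da_pF(z_p)\Big|\le\frac U{1-z_*}\Big(\frac{z_*+\tau_0}{1-\tau_0}\Big)^{D+1}.$$

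The ratio is less than $1$, so this is at most $\epsilon$ for some $D=O(\log(1/\epsilon))$. Since $|z_*-z_p|\le1$,

$$\sum_p|a_p|\le\sum_p\frac{(D/2\tau_0)^D}{p!\,(D-p)!}\le(e/\tau_0)^D=\epsilon^{-O(1)}.$$

We have $F(z_*)=u_j(W;x,y)$, and Eq. 7 applies at each $\omega(z_p)W$. Hence $\phi_j(W)=\sum_pa_p\,\phi_j^0(\omega(z_p)W)$ has the required properties. □

**Lemma 6.** *Let $(\mathcal F_t)$ be a filtration and $A\ge1$. Let $\Phi_t$ be an $\mathcal F_t$-measurable vector in a Hilbert space, and let $Y_t$ be an $\mathcal F_{t+1}$-measurable Euclidean vector. Suppose that $\|\Phi_t\|,\|Y_t\|\le A$. Suppose also that a fixed operator $\Theta$, of Hilbert–Schmidt norm at most $A$, satisfies $\|\mathbb E[Y_t\mid\mathcal F_t]-\Theta\Phi_t\|\le\epsilon'$ for all $t$. With $\chi=1/(4A^2\sqrt T)$, define*

$$\hat Y_t=\chi\sum_{s<t}\langle\Phi_s,\Phi_t\rangle\,(Y_s-\hat Y_s).$$

*Then $\frac1T\sum_{t<T}\mathbb E\|\hat Y_t-\Theta\Phi_t\|^2\le6A^4/\sqrt T+2\epsilon'^2$.*

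*Proof.* We have $\hat Y_t=\Theta_t\Phi_t$, where $\Theta_0=0$ and $\Theta_{t+1}=\Theta_t+\chi(Y_t-\hat Y_t)\Phi_t^\top$. Put $a_t=\hat Y_t-\Theta\Phi_t$ and $n_t=Y_t-\Theta\Phi_t$, so that $\|n_t\|\le2A^2$. Then

$$\|\Theta_{t+1}-\Theta\|^2\le\|\Theta_t-\Theta\|^2-2\chi\langle a_t,a_t-n_t\rangle+2\chi^2A^2(\|a_t\|^2+4A^4).$$

The vector $a_t$ is $\mathcal F_t$-measurable, and $2\langle a_t,\mathbb E[n_t\mid\mathcal F_t]\rangle\le\frac12\|a_t\|^2+2\epsilon'^2$. Also, $2\chi A^2\le\frac12$. Taking expectations gives

$$\chi\,\mathbb E\|a_t\|^2\le\mathbb E\|\Theta_t-\Theta\|^2-\mathbb E\|\Theta_{t+1}-\Theta\|^2+2\chi\epsilon'^2+8\chi^2A^6.$$

We sum over $t$ and divide by $\chi T$. □

## D Analyzing the Reconstruction

We write $\nu_{j,s}(W)$ for the moment $\nu_s$ of Lem. 3 with $v_i=u_{ij}(W)\bar x_i$. There are at most $N$ rows and at most $N$ examples. Jensen's inequality therefore shows that the weights in Eq. 3 satisfy $w_i\ge N^{-k/2}e_i^k$. Since $N\ge4$,

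$$e_i\ge1/(2N)\quad\Longrightarrow\quad w_i\ge N^{-2k}. \tag{8}$$

*Proof of Theorem 1.* Fix the data and $W_0$. Let $\mathcal F_t$ be the history before $S_t$ is drawn, and let $I_t=\mathbb 1\{\|\tilde W_t\|\le R+1\}$. We apply Lems. 1 and 5 with radius $R+2$ and with $\epsilon=N^{-C_1}$. We will choose $C_1$ first, and then $C\ge C_1$.

Compute $\tilde G_t$ from the rounded iterates by Eq. 2, so that $\|\tilde G_t-G_t\|\le2N^{1-C}$. For each row $j$ and each $s\le k$, put

$$Y_t=I_t\,\tilde G_{t,j}^{\otimes s},\qquad\Phi_t=I_t\,\phi_j(\tilde W_t)^{\otimes s},\qquad\Theta=\mathbb E_S\Big(\sum_{i\in S}\bar x_i\,\theta(x_i,y_i)^\top\Big)^{\otimes s}.$$

The operator $\Theta$ is used only in the analysis. It satisfies

$$\Theta\Phi_t=I_t\,\mathbb E_S\Big(\sum_{i\in S}\langle\theta(x_i,y_i),\phi_j(\tilde W_t)\rangle\,\bar x_i\Big)^{\otimes s}.$$

When $I_t=1$, Lems. 1 and 5 show that each inner product here is within $O(\epsilon)$ of $u_{ij}(W_t)$. Hence both $\Theta\Phi_t$ and $\mathbb E[Y_t\mid\mathcal F_t]$ are within $N^{O(1)}\epsilon$ of $I_t\nu_{j,s}(W_t)$. The norms of $Y_t$, $\Phi_t$ and $\Theta$ are at most $(N/\epsilon)^{O(1)}$. None of these exponents depends on $C_1$ or $C$.

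Let $\hat\nu_{t,j,s}$ be the prediction $\hat Y_t$ of Lem. 6, projected onto the ball of radius $(2BU)^s$. It is a symmetric tensor that the observer can compute. The ball contains $I_t\nu_{j,s}(W_t)$, so the projection does not increase the error. Thus

$$\frac1T\sum_{t<T}\mathbb E\|\hat\nu_{t,j,s}-I_t\nu_{j,s}(W_t)\|\le N^{O(1)}\epsilon+(N/\epsilon)^{O(1)}T^{-1/4}. \tag{9}$$

The algorithm forms

$$\hat M=\frac1T\sum_{t<T}\sum_j\Psi(\hat\nu_{t,j,1},\dots,\hat\nu_{t,j,k}). \tag{10}$$

Let $M'$ be the tensor of Eq. 3 with its $t$-th term multiplied by $I_t$. By Lem. 3, $\mathbb E\|\hat M-M'\|$ obeys a bound of the same form as Eq. 9. Choose $C_1$, and then $C$, so that this bound is at most $N^{-2k-22}$. By Markov's inequality, $\|\hat M-M'\|\le N^{-2k-20}$ with probability at least $1-N^{-2}$.

If all $\|W_t\|\le R$, then all $I_t=1$ and $M'=M$. The claim now follows from Lem. 4 and Eq. 8. The running time is $T^2N^{O(1)}\log^2(1/\epsilon)$, which is $O(T^3)$ for large $C$. □

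*Proof of Theorem 2.* Assume Eq. 4, and the conclusions of Props. 1 and 2. For large $C$, Prop. 1 gives $\frac1m\sum_ie_i\ge\kappa$. Since $e_i\le U$, at least $\kappa m/(2U)$ examples have $e_i\ge\kappa/2$.

By the same argument, at least $\kappa T/(2U)$ times $t$ satisfy $\frac1m\sum_i\|u_i(W_t)\|\ge\kappa/2$. Call these times *active*. Because $|\ell'|\le1$, part 2 of Prop. 2 applies at each of them. Let $C_0$ be the constant of that proposition. At most $2C_0P$ examples can have $\|u_i(W_t)\|<N^{-C_0}$ at more than half of the active times. Every other example has $e_i\ge\kappa N^{-C_0}/(4U)$.

If $L=1$, then $\delta=1$, and $e_i\ge1/(1+e^U)$ for every $i$. This does not use the second condition in Eq. 4.

If $L=2$, then $\delta_j(W;x)=W^2_j\sigma'(z^1_j)$. When $\sigma'$ has no real zero, $\|\delta(W;x)\|$ lies between two positive constant multiples of $\|W^2\|$ for all $\|x\|\le1$. At an active time, every $\|u_i(W_t)\|$ is then at least a positive constant. Hence so is every $e_i$.

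In each case, the required inputs are $(r,N')$-isolated and have exposure at least $1/N'$, for some integer $N'=N^{O(1)}\ge N^2$. We apply Thm. 1 with $N'$ in place of $N$. The total failure probability is at most $4N^{-2}\le1/N$. □

*Proof of Theorem 3.* Split the window into blocks whose lengths are between $H$ and $2H$, where $H=N^{C_1}$ for an integer $C_1\le C$. Let $\hat\nu_{t,j,s}$ be the average of $\tilde G_{t',j}^{\otimes s}$ over the block that contains $t$. Suppose that the two hypotheses of the theorem hold. The average over $t$ of $\|\hat\nu_{t,j,s}-\nu_{j,s}(W_t)\|$ is then at most the sum of three terms.

- Rounding contributes $N^{O(1)}N^{-C}$.
- The variation of $\nu_{j,s}(W_t)$ within blocks contributes $N^{O(1)}HV$.
- Sampling contributes the norms of the block averages of $\mathbb 1\{\max_i\|u_i(W_t)\|\le N\}\,(G_{t,j}^{\otimes s}-\nu_{j,s}(W_t))$.

The variables in the last term are martingale differences bounded by $N^{O(1)}$, whether or not the hypotheses hold. So that term has expectation at most $N^{O(1)}/\sqrt H$.

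Define $\hat M$ by Eq. 10. Choose $C_1$, and then $C$, large enough. By Markov's inequality and Lem. 3, with probability at least $1-N^{-2}$ the hypotheses imply $\|\hat M-M\|\le N^{-2k-20}$. Lem. 4 and Eq. 8 finish the first part.

For the second part, let $t$ be a multiple of $K$. The observer can compute, up to rounding,

$$\frac B\eta\left(q^KW^1_t-W^1_{t+K}\right)=\sum_{a<K}q^{K-1-a}G_{t+a}.$$

On average over these times, this is within $N^{O(1)}(\eta\lambda+V)$ of $\sum_{a<K}\sum_{i\in S_{t+a}}u_i(W_t)\bar x_i^\top$. The latter is the sum over a batch of $KB\le N^2$ independent indices at $W_t$. We treat the difference as part of the rounding term.

The average variation between observed times is at most $KV$. The exposure over the observed times differs from $e_i$ by at most $KV\le1/(2N)$. After increasing $C$, the first argument therefore applies to the $T/K$ observed steps. □

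*Proof of Proposition 3.* Condition on the internal randomness of the procedure. It then has at most $2^b$ possible output lists. Fix one of them.

A ball of radius $\rho/4$ contains $x_i$ with probability at most $4^{-d}$. So $x_i$ is within $\rho/4$ of the list with probability at most $4m\,4^{-d}$. By independence, at least $m_0$ inputs are this close with probability at most $(4m^24^{-d})^{m_0}\le2^{-dm_0}$. We take $m_0=\lceil b/d\rceil+1$ and apply a union bound over the $2^b$ lists. □
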